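\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{Universal task approximation by a telescoping sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Sandnes, Grimstad, and Kolbj{\o}rnsen:
one ReLU network with a scalar task input can uniformly approximate any finite family of continuous functions on a compact set.
The original proof decodes the task input into a one-hot vector and then invokes a universal approximation theorem.
We need neither step.
The network is given by one formula, and a telescoping sum shows that its output is an average of nearby values of the target.
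The proof uses a single finite subcover, and has no lemmas, no induction, and no appeal to earlier approximation results.
The network has three hidden layers, and a small change reduces this to two.
\end{abstract}

\section{Introduction} \label{sec:introduction}

A model that serves many related problems must be told which of them it is solving.
It is natural to ask how little it can be told without losing its ability to fit them all.
The question arises throughout multi-task learning \citep{Caruana1997},
where one hopes to share most parameters and keep few for each task.

\citet{Sandnes2023} answer it for \textit{learned-context neural networks},
in which the task parameters are extra inputs to a shared network.
Their main theoretical result, Theorem 2 in their paper, is that one real number per task is enough.
They prove it by passing through a second architecture,
and they take the approximation itself from \citet{Kidger2020}.
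We show that the whole statement can be proved from first principles in two paragraphs.

\subsection{Contributions}
We give a direct proof of the theorem, for every compact domain and all continuous tasks.
It rests on one observation: a single ReLU layer turns a family of bump functions into an exact partition of unity.
No subnetwork is needed to decode the task, or to compute products, quotients, or maxima.
We also show that the same layer works with half-spaces in place of bumps, which saves one hidden layer.
The contribution lies in the proofs. The statements themselves are known.

\subsection{Outline}
Section \ref{sec:background} fixes notation and reviews earlier arguments.
Section \ref{sec:universal-approximation} contains the theorem and its proof.
Section \ref{sec:discussion} compares the proof with the alternatives,
and Section \ref{sec:conclusion} closes the paper.

\section{Background} \label{sec:background}

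This section sets up the problem and credits the ideas we use.
None of the results cited in it is assumed later.

\subsection{Feedforward neural networks}
We write $g(t) = \max(0,t)$ for the rectified linear unit (ReLU).
A unit in a hidden layer applies $g$ to an affine function of the preceding layer,
and the output is an affine function of the last hidden layer.
Since
\begin{align}
    |t| = g(t) + g(-t), \label{eq:abs}
\end{align}
the distance $\|z-p\|_1 = \sum_s |z_s - p_s|$ from the input $z$ to a fixed point $p$ is a sum of first-layer units.

\subsection{Learned-context neural networks}
Suppose that $m$ tasks have features $x \in \mathbf{R}^{d_x}$.
A learned-context network models task $j$ by $h(x,\beta_j)$,
where the network $h$ is common to all tasks and $\beta_j \in \mathbf{R}^{d_\beta}$ belongs to task $j$ \citep{Zintgraf2019, Sandnes2023}.
A context-sensitive network uses the $j$th standard basis vector $c_j \in \mathbf{R}^m$ in place of $\beta_j$ \citep{Silver2008}.

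\citet{Sandnes2023} treat context-sensitive networks first,
by extending the target to task codes in $[0,1]^m$ and applying the theorem of \citet{Kidger2020}.
They then set $\beta_j = j$ and build two layers that map $(x,j)$ to $(x,c_j)$.
We keep their choice $\beta_j = j$.
Viewing several tasks as one function of the features and a task code is also a familiar idea.
For instance, \citet{Agarwala2021} remark that universal approximation lets a network represent such a function,
and go on to study whether it can be learned.

\subsection{Related approximation arguments}
ReLU networks with one hidden layer are dense in the continuous functions on a compact set \citep{Leshno1993}.
Several authors obtain more elementary or more explicit proofs by allowing more layers.
\citet{Beck2019} approximate Lipschitz functions by a maximum of cones, as in the extension formula of \citet{McShane1934}.
\citet{Hanin2017} use strings of maxima and minima, and enlarge the region of approximation one small cap at a time.
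\citet{Monico2024} uses finite subcovers to separate closed sets by sigmoidal networks, and deduces density with three hidden layers.
\citet{Sung2026} develops this approach for two hidden layers and includes the ReLU.

Partitions of unity are a standard tool as well.
\citet{Yarotsky2017} forms one from products of bumps on a grid, and approximates the products by networks.
Our starting point is the classical telescoping construction in \citet[Theorem 2.13]{Rudin1987}.
Given bumps $\phi_1,\dots,\phi_n$, it takes successive differences of the products $(1-\phi_1)\cdots(1-\phi_k)$.
We use the additive counterpart $g(1-\phi_1-\dots-\phi_k)$.
This kind of truncation is also classical, being the device behind the Riesz decomposition in vector lattices.
What matters here is that it is computed by a single ReLU unit.
We are not aware of an earlier proof of universal approximation in this form.

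\section{Universal task approximation} \label{sec:universal-approximation}

We work with the same function classes as \citet{Sandnes2023}.

\begin{definition}
The class $\mathcal{F}_{k,l}$ consists of the maps $\mathbf{R}^k \to \mathbf{R}^l$ computed by feedforward ReLU networks,
with no restriction on depth or width.
\end{definition}

\begin{definition}
For a compact set $K \subseteq \mathbf{R}^{d_x}$, we write $C(K)$ for the continuous real-valued functions on $K$.
\end{definition}

Given tasks $f_1,\dots,f_m \in C(K)$, the multi-task function is
\begin{align}
    f(x,j) = f_j(x)
    \quad \text{on} \quad
    Z = K \times \{1,\dots,m\} \subseteq \mathbf{R}^{d_x+1}. \label{eq:multi-task-function}
\end{align}

\begin{theorem}[\citealp{Sandnes2023}] \label{thm:main}
Let $f_1,\dots,f_m \in C(K)$ and $\varepsilon > 0$.
There are a network $h \in \mathcal{F}_{d_x+1,1}$ and scalars $\beta_1,\dots,\beta_m$ such that
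\begin{align*}
    |h(x,\beta_j) - f_j(x)| \leq \varepsilon
    \quad \text{for all } x \in K \text{ and } j = 1,\dots,m.
\end{align*}
\end{theorem}

\begin{proof}
Take $\beta_j = j$.
The set $Z$ is compact, and $f$ is continuous on it because the $m$ copies of $K$ are at least one apart.
So each $p \in Z$ has a radius $r > 0$ such that $|f(z)-f(p)| \leq \varepsilon$ for all $z \in Z$ with $\|z-p\|_1 < 2r$.
Finitely many of the balls $\{z : \|z-p\|_1 < r\}$ cover $Z$.
Call their centers $p_1,\dots,p_n$ and their radii $r_1,\dots,r_n$, and set
\begin{align}
    u_k(z) &= g\left( 1 - \sum_{i=1}^{k} g\left( 2 - \frac{\|z-p_i\|_1}{r_i} \right) \right),
    \quad k = 0,\dots,n, \label{eq:u} \\
    h(z) &= \sum_{k=1}^{n} \bigl( u_{k-1}(z) - u_k(z) \bigr) f(p_k). \label{eq:h}
\end{align}
By Equation \ref{eq:abs}, $h$ is a ReLU network with three hidden layers.

Fix $z \in Z$.
The terms of the sum in Equation \ref{eq:u} are nonnegative,
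and a ball that contains $z$ contributes a term greater than one. Hence
\begin{align*}
    1 = u_0(z) \geq u_1(z) \geq \dots \geq u_n(z) = 0,
\end{align*}
so the weights $u_{k-1}(z) - u_k(z)$ are nonnegative and sum to one.
The $k$th weight is zero unless the $k$th term is positive, that is, unless $\|z-p_k\|_1 < 2r_k$.
Thus $h(z)$ is a weighted average of numbers within $\varepsilon$ of $f(z)$,
and $|h(z)-f(z)| \leq \varepsilon$.
\end{proof}

The construction can be read as the spending of a unit budget.
The centers near $z$ draw on it in turn, and $u_k(z)$ is what remains after $k$ turns.
The covering ensures that the budget is used up, and the outer ReLU ensures that it is not overdrawn.
The balls may therefore overlap in any way, and be listed in any order.
Table \ref{tab:layers} writes out the layers.

\begin{table}[ht]
\centering
\caption{The network in Equations \ref{eq:u} and \ref{eq:h}.
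The indices are $i,k = 1,\dots,n$ and $s = 1,\dots,d_x+1$.
The constant $u_0 = 1$ enters through the output bias.}
\label{tab:layers}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Layer & Units & Width \\
\hline
Hidden 1 & $a_{i,s}^{\pm} = g\bigl(\pm(z_s - p_{i,s})\bigr)$ & $2n(d_x+1)$ \\
Hidden 2 & $\phi_i = g\bigl(2 - r_i^{-1}\sum_s (a_{i,s}^{+} + a_{i,s}^{-})\bigr)$ & $n$ \\
Hidden 3 & $u_k = g(1 - \phi_1 - \dots - \phi_k)$ & $n$ \\
Output & $h = \sum_k (u_{k-1} - u_k) f(p_k)$ & $1$ \\
\hline
\end{tabular}
\end{table}

The values $\beta_j = j$ serve only to keep the copies of $K$ a positive distance apart.
The same proof therefore applies to any prescribed distinct task parameters, in any dimension $d_\beta \geq 1$.
The choice $\beta_j = c_j$ gives the result on context-sensitive networks in \citet[Proposition 1]{Sandnes2023},
which is now a by-product and no longer a prerequisite.

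The first hidden layer is used only to measure distances.
It can be dropped if we replace balls by half-spaces and list the centers from the outside in.
Each half-space then cuts only a small cap from the region where some budget remains,
an idea related to the caps of \citet{Hanin2017}.
This refinement is not needed for Theorem \ref{thm:main}.

\begin{proposition} \label{prop:two-layers}
The network in Theorem \ref{thm:main} can be taken to have two hidden layers.
\end{proposition}

\begin{proof}
Let $\|\cdot\|$ be the Euclidean norm.
By uniform continuity, there is a $\delta > 0$ such that $|f(z)-f(p)| \leq \varepsilon$ for all $z,p \in Z$ with $\|z-p\|^2 < 3\delta$.
Write
\begin{align*}
    \|z-p\|^2 = \bigl( \|z\|^2 - \|p\|^2 \bigr) + \ell_p(z),
    \qquad \ell_p(z) = 2p^\top (p-z).
\end{align*}
The set $U_p = \{ z : \|z\|^2 - \|p\|^2 < \delta,\ \ell_p(z) < \delta \}$ is open and contains $p$.
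Choose $p_1,\dots,p_n \in Z$ whose sets cover $Z$, numbered so that $\|p_1\| \geq \dots \geq \|p_n\|$.
Define $h$ by Equations \ref{eq:u} and \ref{eq:h}, with $\ell_{p_i}(z)/\delta$ in place of $\|z-p_i\|_1/r_i$.
Each $\ell_{p_i}$ is affine, so $h$ has two hidden layers.

Fix $z \in Z$ and an index $i$ with $z \in U_{p_i}$.
The $i$th term of the inner sum exceeds one, so $1 = u_0(z) \geq \dots \geq u_i(z) = \dots = u_n(z) = 0$.
The weights are again nonnegative with sum one.
If the $k$th weight is positive, then $k \leq i$ and $\ell_{p_k}(z) < 2\delta$, which gives
\begin{align*}
    \|z-p_k\|^2 \leq \bigl( \|z\|^2 - \|p_i\|^2 \bigr) + \ell_{p_k}(z) < 3\delta.
\end{align*}
So $h(z)$ is once more a weighted average of numbers within $\varepsilon$ of $f(z)$.
\end{proof}

\section{Summary and discussion} \label{sec:discussion}

The proof of Theorem \ref{thm:main} consists of one finite subcover, one explicit network, and one telescoping sum.
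We compare it with the other routes that we know.

The proof of \citet{Sandnes2023} needs an auxiliary architecture,
an extension of the target to $K \times [0,1]^m$,
a two-layer decoder that also carries $x$ forward,
and the theorem of \citet{Kidger2020}.
None of these appears above.

Once $f$ is seen to be continuous on the compact set $Z$, one could stop and cite a universal approximation theorem.
This already removes the decoder, and with \citet{Leshno1993} it even gives one hidden layer.
However, the case $m = 1$ of Theorem \ref{thm:main} is itself the universal approximation theorem for deep ReLU networks,
so the citation would contain all of the difficulty.
The relevant comparison is with complete proofs of that theorem, applied on $Z$.

The shortest of these known to us uses the maximum of cones,
$\max_i \bigl( f(p_i) - L\|z-p_i\|_1 \bigr)$,
as \citet[Section 3.1]{Beck2019} do for Lipschitz targets.
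For a target that is only continuous, it has four steps.
Boundedness and uniform continuity give a slope $L$ with $|f(z)-f(p)| \leq \varepsilon + L\|z-p\|_1$.
A net is then chosen at the scale $\varepsilon/L$.
The error is bounded from above and from below.
Finally, the maximum of $n$ numbers is realized as a network, usually by recursion on the two-input case.
Our proof has no slope to choose and no second scale, and it uses only pointwise continuity.
Its error bound is the fact that an average lies between its extremes.
It also has no realization step, since Equations \ref{eq:u} and \ref{eq:h} are already written layer by layer.

The recent elementary proofs go through the separation of sets.
\citet{Monico2024} proves three separation lemmas, and then improves a nearly best approximation to reach a contradiction.
\citet{Sung2026} separates points from closed sets by averaging over the rotation group,
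passes to pairs of sets, and then sums a convergent series of corrections.
Proposition \ref{prop:two-layers} with $m = 1$ recovers the ReLU case of Sung's main theorem without these steps.
Both of those papers treat sigmoidal activations, which we do not.

Like the original theorem, ours concerns existence only.
The number $n$ of balls can be very large, and the task parameter acts purely as a label.
The proof says nothing about which networks or task parameters are found by training.

\section{Conclusion} \label{sec:conclusion}

A scalar task parameter places the tasks on disjoint copies of their domain,
where together they form one continuous function.
A ReLU layer applied to running sums of bumps gives a partition of unity on these copies,
and the output layer averages sampled values of that function.
This is all that universal task approximation requires.

\end{document}
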